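# Coordinated Samples of Residues Match Every Composable Sketch on Histogram Queries over a Fixed Finite Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Kaplan showed how to estimate from a coordinated sample almost as well as that sample allows. We ask how well one can do when the summary itself may be changed.

Fix a number of instances and a finite set of values, and consider data sets of at most $n$ items with keys from a universe of size $N\ge 100n^2$. We construct one summary, a coordinated sample of *residues* of the items' tuples, with the following property. Whenever some $b$-bit composable sketch estimates a function of the joint histogram of the instances, our summary does so with $O(b\log n\log N)$ bits. It meets the same error bound on every histogram, with constant success probability, and it depends on neither the function nor the competing sketch. With polynomial overhead, the same holds against arbitrary summaries, provided they work when each instance is split among sufficiently many servers.

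Both results follow from an explicit description of the pairs of histograms that a small sketch can tell apart. Constants, the number of servers, and the degree of the polynomial depend on the domain.

## 1 Introduction

Snapshots of a database, replicas of a store, and logs from different locations each assign values to a common set of items. We call each such assignment an *instance*. Instances are usually summarized separately, although many queries concern the tuple $v=(v_1,\dots,v_r)$ of values that an item takes across them. Sample coordination [6] addresses this by giving each item one random seed, shared by all instances.

Cohen and Kaplan [11] characterized the item functions $f(v)$ that have unbiased nonnegative estimators over coordinated samples. They also constructed an estimator whose second moment, on all data, is within a constant factor of the least possible for such estimators. Cohen [9, 10] improved the constant. These results compare estimators on a given sample. They leave open whether a different summary of the same size would do much better.

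**Histogram queries:** A *sum aggregate* adds $f(v)$ over all items. Distinct counts, intersection sizes, and $L_p^p$ differences have this form. Each depends on the data only through its *histogram*, which records how many items have each tuple. The same is true of Jaccard similarity and mutual information. We treat all real-valued functions of the histogram.

**Why look beyond sampled entries?** Suppose each item should be stored on exactly two of three replicas, and nearly all items are. An ordinary sample then contains almost none of the exceptions. However, the parity $v_1+v_2+v_3 \bmod 2$ vanishes on regular items. A linear hash can therefore cancel those items and sample the exceptions alone. Whether this helps depends delicately on the query:

| | 110, 101, 011 | 100, 010, 001 | 111 | What a composable sketch can do |
|---|---|---|---|---|
| $f_1$ | 0 | 1 | 1 | any fixed relative error, in polylogarithmic size |
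| $f_2$ | 0 | 1 | 2 | a constant factor; small relative error takes $\Omega(n)$ bits |
| $f_3$ | 0 | 1 | 0 | testing whether the sum is zero takes $\Omega(n)$ bits |

We show that, apart from counting the values in each instance, this combination of cancelling and sampling is all that a composable sketch can do.

### Overview of the results

**Characterization:** We assign each query $Q$ an explicit combinatorial parameter $k^*(Q)$. The smallest composable sketch for $Q$ has between $\Omega(k^*)$ and $O(k^*\log n\log N)$ bits. Arbitrary summaries of instances that are split among several servers need $(k^*)^{\Omega(1)}$ bits.

**The residual sample:** One summary attains the upper bound for all queries. For each set $Z$ of tuples, it reduces every item modulo the lattice generated by $Z$ and keeps a coordinated sample of the nonzero residues.

**Competitiveness:** Samples of $O(b)$ residues match every $b$-bit composable sketch. The competitor may be tailored to the query. Its estimator may be biased and nonlinear, and its error bound may vary arbitrarily with the histogram.

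**Sum aggregates:** We determine which nonnegative sum aggregates have small composable sketches with small relative error. We also show that, for worst-case additive error, the sample size of ordinary coordinated sampling cannot be improved for any item function that is not additive across instances.

**Scope:** Unlike [11], we fix a finite domain, and our constants depend on it. We assume $N\ge100n^2$. Guarantees hold with constant probability, and we do not require unbiasedness. We count the bits of the summary, and do not charge for shared randomness or running time.

**Earlier work:** Pagh, Stöckel, and Woodruff [17] showed that min-wise hashing is essentially optimal for intersection sizes. The Gap-Hamming bounds [18, 7] treat one query on two Boolean instances. The closest general result is that of Ghazi, Kamath, and Sudan [14]. They characterize the communication complexity of permutation-invariant functions of two Boolean inputs, up to a polynomial and an additive logarithm. Their protocols are interactive. We treat summaries, but for any fixed number of instances and any fixed finite domain, and for composable sketches we lose only logarithmic factors.

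Li, Nguyen, and Woodruff [16] and Hosseini, Lovett, and Yaroslavtsev [15] convert algorithms into linear sketches. They need deletions or modular updates, and their sketch depends on the algorithm.

Several of our ingredients are known. Subsampling followed by sparse recovery comes from dynamic sampling and set reconciliation [13, 12]. The lattice of a relation is used in constraint sparsification [8, 4]. Our use of entropy to control one step of a random walk is in the spirit of [3]. The lower bound in Appendix A ends with the addressing argument of [1].

## 2 Instances, sketches, and queries

There are $r$ instances. Values are numbered $0,1,\dots,q$, where $0$ means absent. The *domain* is a set $\mathbf V\subseteq\{0,\dots,q\}^r\setminus\{0\}$ of $p\ge1$ tuples, which we call *types*. Throughout, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\mathbf V$, and on $f$ when an item function is given.

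A *data set* assigns each key $h\in[N]$ a tuple in $\mathbf V\cup\{0\}$, with at most $n$ nonzero tuples. We assume $n\ge2$ and $N\ge100n^2$. A key $h$ of type $v$ has one *entry* $(h,i,v_i)$ for each $i$ with $v_i\neq0$.

The *histogram* $\mathbf x\in\mathbb N^{\mathbf V}$ counts the keys of each type. We write $x_c=\sum_{v\in c}x_v$ for $c\subseteq\mathbf V$. We write $\mathbf 1_v$ and $\mathbf 1_A$ for the histograms of a single tuple and of a multiset $A$ of tuples, with $\mathbf 1_0=0$.

**Composable sketches.** For each value of a random seed, a $b$-bit composable sketch ($b\ge1$) specifies a commutative monoid $\mathcal M$ with $|\mathcal M|\le2^b$ and a map from entries to $\mathcal M$. The sketch of a data set is the sum of the images of its entries. It is thus defined on all multisets of entries, although accuracy is required only on data sets. Examples are coordinated bottom-$k$ samples, MinHash, HyperLogLog, linear sketches with modular counters, and tuples of these.

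**Distributed summaries.** Here the entries of each instance are partitioned among that instance's servers. Each server sends $b$ bits, computed in any way from its entries and a shared seed. Accuracy is required for every partition. This model includes mergeable summaries whose state depends on the order of merges.

**Queries.** A query $Q$ assigns a nonempty interval $Q(\mathbf x)\subseteq\mathbb R$ of acceptable answers to each histogram with at most $n$ items. A summary *answers* $Q$ if some function of the summary and the seed lands in $Q(\mathbf x)$ with probability at least $2/3$, on every data set with histogram $\mathbf x$, for every $\mathbf x$.

Estimating $g(\mathbf x)$ within an error $\epsilon(\mathbf x)$ is a query, for any functions $g$ and $\epsilon\ge0$. So is any promise problem on histograms.

## 3 Residues and closeness

Let $e(v)\in\mathbb Z^{r\times q}$ have a one in position $(i,v_i)$ for each $v_i\ne0$, and zeros elsewhere. For a multiset $A$, let $e(A)=\sum_{v\in A}e(v)$. The vector $\sum_v x_ve(v)$ counts each value in each instance. We call it the *marginals* of $\mathbf x$.

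For $Z\subseteq\mathbf V$, let $L(Z)$ be the set of integer combinations of $\{e(z):z\in Z\}$. Write $v\equiv_Z v'$ if $e(v)-e(v')\in L(Z)$. A *$Z$-class* is an equivalence class of types that are not congruent to $0$. The number of items in $Z$-classes is

$$m_Z(\mathbf x)=\sum_{v\not\equiv_Z0}x_v .$$

For $Z=\emptyset$ the classes are the individual types. For $Z=\{110,101,011\}$ in the example there is one class, consisting of the four tuples of odd weight.

**Closeness.** A histogram $\mathbf x'$ is *$k$-close* to $\mathbf x$ if it has the same marginals and

$$\Big(\sqrt{x'_c}-\sqrt{x_c}\Big)^2\le\Big\lfloor \frac{m_Z(\mathbf x)}{k}\Big\rfloor\qquad\text{for all } Z\subseteq \mathbf V\text{ and all $Z$-classes }c. \tag{1}$$

This is the accuracy of a sample of $k$ of the $m_Z(\mathbf x)$ items. The floor reflects that such a sample is exact when there are fewer than $k$ items.

The condition becomes stronger as $k$ grows. Let $k^*(Q)$ be the least integer $k\ge1$ such that

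$$Q(\mathbf x)\cap Q(\mathbf x')\ne\emptyset\quad\text{whenever $\mathbf x'$ is $k$-close to $\mathbf x$.}$$

Taking $Z=\emptyset$ shows that $k^*(Q)\le n+1$.

## 4 Characterization

**Theorem 4.1.** Fix a finite domain $\mathbf V$. There are integers $C$ and $K$ such that the following holds for all $n\ge2$, all $N\ge100n^2$, and all queries $Q$.

1. For each $k$ there is a composable sketch of $O(k\log n\log N)$ bits, the *residual sample of order $k$*, that does not depend on $Q$ and answers $Q$ whenever $k\ge k^*(Q)$.
2. If a $b$-bit composable sketch answers $Q$, then $k^*(Q)\le Cb$.
3. If a $b$-bit distributed summary with $K+1$ servers per instance answers $Q$, then $k^*(Q)\le Cb^{2K}$.

Section 5 constructs the residual sample and proves part 1. Section 6 proves part 2, and Appendix A proves part 3. Appendix B shows that part 3 is false with one server per instance.

## 5 The residual sample

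The group $G_Z=\mathbb Z^{r\times q}/L(Z)$ is finitely generated and abelian. Hence there is an integer $\gamma\ge2$ such that, for every $Z$, incongruent tuples of $\mathbf V\cup\{0\}$ remain distinct in the finite group $\Gamma_Z=G_Z/\gamma G_Z$. The *residue* of $v$ is the image of $e(v)$ in $\Gamma_Z$.

Set $k_1=16pk$ and $\kappa=400p2^pk_1$. Draw independent seeds $u(h)\sim U[0,1]$. For each $Z$ and each level $\ell=0,\dots,\lceil\log_2n\rceil$, define a vector $\rho_{Z,\ell}\in\Gamma_Z^N$. Its coordinate $h$ is the residue of key $h$ if $u(h)\le2^{-\ell}$, and zero otherwise.

The summary stores:

- the marginals modulo $n+1$;
- for each $Z$ and $\ell$, the values at $\rho_{Z,\ell}$ of $O(\kappa\log N)$ independent uniform homomorphisms $\Gamma_Z^N\to\mathbb Z_\gamma$.

Every stored quantity is a sum over entries. The summary is therefore composable, can be computed separately for each instance, and also supports deletions.

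**Computing the estimates:** A uniform homomorphism vanishes on a given nonzero vector with probability at most $1/2$. At most $(N|\Gamma_Z|)^\kappa$ vectors have $\kappa$ or fewer nonzero coordinates. So with probability at least $0.99$, for all $Z$ and $\ell$, no such vector other than $\rho_{Z,\ell}$ has the stored values. On this event we know which levels have at most $\kappa$ nonzero residues, and we recover those levels.

For each $Z$, take the smallest such level $\ell$. For each $Z$-class $c$, let $\hat x_{Z,c}$ be $2^\ell$ times the number of recovered residues that belong to $c$.

Call a histogram $\mathbf y$ with at most $n$ items *consistent* if it has the stored marginals and

$$\Big(\sqrt{\hat x_{Z,c}}-\sqrt{y_c}\Big)^2\le\lfloor m_Z(\mathbf y)/k_1\rfloor\quad\text{for all $Z$ and all $Z$-classes $c$.}\tag{2}$$

**Lemma 5.1.** The true histogram is consistent with probability at least $0.9$. Any two consistent histograms are $k$-close to each other.

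*Proof.* Fix $Z$ and let $m=m_Z(\mathbf x)$. If $m\le\kappa$, level $0$ gives the exact counts. Otherwise let $\ell^*$ be the least level with $m2^{-\ell^*}\le\kappa/2$, so that $2^{\ell^*}<4m/\kappa$. By Chebyshev's inequality, this level has more than $\kappa$ nonzero residues with probability at most $2/\kappa$.

Let $X_{c,\ell}$ be $2^\ell$ times the number of keys of class $c$ at level $\ell$. It has mean $x_c$ and variance at most $2^\ell x_c$. Since $(\sqrt a-\sqrt{a'})^2\le(a-a')^2/a'$ for $a'>0$,

$$\mathsf E\sum_{\ell\le\ell^*}\sum_c\Big(\sqrt{X_{c,\ell}}-\sqrt{x_c}\Big)^2\le p2^{\ell^*+1}\le 8pm/\kappa .$$

As $m>k_1$, we have $\lfloor m/k_1\rfloor\ge m/(2k_1)$. By Markov's inequality the sum exceeds $\lfloor m/k_1\rfloor$ with probability at most $16pk_1/\kappa$. A union bound over the $2^p$ sets $Z$ and the recovery event proves the first claim.

Now let $\mathbf y,\mathbf y'$ be consistent, and put $m=m_Z(\mathbf y)$ and $m'=m_Z(\mathbf y')$. By (2) and the triangle inequality,

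$$|\sqrt m-\sqrt{m'}|\le\Big(\sum_c\big(\sqrt{y_c}-\sqrt{y'_c}\big)^2\Big)^{1/2}\le\sqrt{p/k_1}\,(\sqrt m+\sqrt{m'}).$$

Since $\sqrt{p/k_1}\le1/4$, this gives $m'\le4m$. Using (2) again,

$$\big(\sqrt{y_c}-\sqrt{y'_c}\big)^2\le4\lfloor4m/k_1\rfloor\le\lfloor m/k\rfloor .\qquad\blacksquare$$

*Proof of Theorem 4.1(1).* If $k\ge k^*(Q)$, the intervals $Q(\mathbf y)$ of the consistent histograms intersect pairwise. There are finitely many of them, so they have a common point. Output such a point. It is acceptable whenever the true histogram is consistent. ∎

### 5.1 Competitiveness of the residual sample

Parts 1 and 2 together show that the residual sample of order $Cb$ answers every query that some $b$-bit composable sketch answers. The next corollary expresses this in terms of variance. It also gives an estimator that needs no knowledge of the competitor.

**Corollary 5.2.** In the setting of Theorem 4.1, let $g$ be a real function of the histogram and let $k=Cb$.

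- Suppose a $b$-bit composable sketch estimates $g$ with mean squared error at most $\sigma(\mathbf x)^2$ on all data with histogram $\mathbf x$, for every $\mathbf x$. Then the residual sample of order $k$ has an estimator whose error on every data set is at most $2\sigma(\mathbf x)$ with probability at least $0.9$.
- Let $\omega(\mathbf x)$ be the maximum of $|g(\mathbf x')-g(\mathbf x)|$ over histograms $\mathbf x'$ with at most $n$ items that are $k$-close to $\mathbf x$. Evaluating $g$ at any consistent histogram has error at most $\omega(\mathbf x)$ with probability at least $0.9$. Conversely, fix $\mathbf x$ and a maximizer $\mathbf x'$. Every $b$-bit composable sketch errs by at least $\omega(\mathbf x)/2$ with probability above $1/3$ on some data set with histogram $\mathbf x$ or $\mathbf x'$.

*Proof.* By Markov's inequality, the first sketch answers $Q=[g-2\sigma,g+2\sigma]$. So $k\ge k^*(Q)$, and the proof of part 1 applies.

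The upper bound in the second claim is Lemma 5.1. For the converse, assume $\omega(\mathbf x)>0$. Let $Q$ be the open interval of radius $\omega(\mathbf x)/2$ around the value of $g$ at $\mathbf x$ and at $\mathbf x'$, and let $Q=\mathbb R$ elsewhere. Then $k^*(Q)>Cb$, so no $b$-bit composable sketch answers $Q$. ∎

## 6 Proof of Theorem 4.1(2)

We first connect close histograms by elementary moves. We then bound the effect of one move on an arbitrary composable sketch.

### 6.1 Exchanges

Choose a constant $R$ with the following two properties for all $Z\subseteq\mathbf V$. This is possible because there are finitely many cases.

- If $w,w'\in\mathbf V\cup\{0\}$ and $w\equiv_Zw'$, then $e(w)+e(A)=e(w')+e(B)$ for some multisets $A,B$ over $Z$ of size at most $R$.
- If $v\in\mathbf V$ and $e(v)$ has finite order $o$ modulo $L(Z)$, then $o\,e(v)+e(A)=e(B)$ for some multisets $A,B$ over $Z$ with $o+|A|\le R$ and $|B|\le R$.

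An *exchange over $Z$* consists of $w,w'\in(\mathbf V\setminus Z)\cup\{0\}$ and multisets $A,B$ over $Z$ of size at most $R$, such that

$$e(w)+e(A)=e(w')+e(B).\tag{3}$$

Applied with *base* $\mathbf a\in\mathbb N^{\mathbf V}$, it turns $\mathbf a+\mathbf 1_w+\mathbf 1_A$ into $\mathbf a+\mathbf 1_{w'}+\mathbf 1_B$. It preserves the marginals.

Its *weight* is the sum of $(a_v+1)^{-1/2}$ over the nonzero terms $v$ of $w,w',A,B$, counted with multiplicity. An exchange of weight $W$ changes the square root of each type count by $O(W)$. It therefore also changes the square root of each class count by $O(W)$.

**Lemma 6.1.** Let $k$ exceed a sufficiently large constant, and let $\mathbf x'$ be $k$-close to $\mathbf x$. Order the types $v_1,\dots,v_p$ so that $t_j=x_{v_j}$ is nonincreasing, and let $Z_j=\{v_1,\dots,v_j\}$. Then $\mathbf x$ can be turned into $\mathbf x'$ in stages $j=p,\dots,1$, where:

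1. stage $j$ is empty if $t_j<k/p$;
2. stage $j$ has $O(t_j/\sqrt k)$ exchanges, all over $Z_j$, of total weight $O(\sqrt{t_j/k})$;
3. every base in stage $j$ has $a_z\ge t_j/2$ for all $z\in Z_j$;
4. within stage $j$, each type outside $Z_j$ is only removed or only added.

*Proof.* Let $\mathbf y$ be the current histogram. We maintain that at the start of stage $j$, we have $y_c=x'_c$ for all $Z_j$-classes $c$. This is vacuous for $j=p$. After stage $1$ it gives $\mathbf y=\mathbf x'$, since $Z_0=\emptyset$. There are only $p$ stages, so constants may grow from one stage to the next.

Consider stage $j$. For the rest of the proof, "class" means $Z_{j-1}$-class. We have $m_{Z_{j-1}}(\mathbf x)\le pt_j$.

If $pt_j<k$, all earlier stages were empty and (1) gives $y_c=x_c=x'_c$. Nothing needs to be done.

Otherwise, (1) and the weight bounds of the earlier stages put both $\sqrt{x'_c}$ and $\sqrt{y_c}$ within $O(\sqrt{t_j/k})$ of $\sqrt{x_c}\le\sqrt{pt_j}$. Hence, for every class,

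$$\big|\sqrt{y_c}-\sqrt{x'_c}\big|=O\big(\sqrt{t_j/k}\big),\qquad|y_c-x'_c|=O(t_j/\sqrt k).\tag{4}$$

The only class that can meet $Z_j$ is the class $c^*$ of $v_j$, if it exists. So the terms $A,B$ of an exchange over $Z_j$ affect no other class. We correct the classes in three steps.

*Classes inside a $Z_j$-class.* Their discrepancies sum to zero within each $Z_j$-class, by the invariant. While a class $c$ has a surplus, pick a class $c'$ with a deficit in the same $Z_j$-class. Exchange the currently most frequent type $w\in c$ for the currently most frequent type $w'\in c'$.

*The remaining classes other than $c^*$.* Their types are congruent to $0$ modulo $Z_j$. Correct each class one unit at a time, by exchanging its currently most frequent type with $0$ in the required direction.

*The class $c^*$.* Let $\delta=x'_{c^*}-y_{c^*}$. The marginals agree, and all other classes now agree, so $\delta e(v_j)\in L(Z_{j-1})$. If $\delta\ne0$, then $e(v_j)$ has a finite order $o$ that divides $\delta$. The second property of $R$ gives an exchange with $w=w'=0$ that changes $y_{c^*}$ by $o$, in either direction, and affects no other class. Apply it $|\delta|/o$ times.

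By (4), the first two steps use $O(t_j/\sqrt k)$ exchanges. Therefore $|\delta|=O(t_j/\sqrt k)$ as well. All stages so far change each count by $O(t_j/\sqrt k)$. For large $k$ this proves property 3, and shows that the items removed from $Z_j$ are available. Property 4 holds by construction.

It remains to bound the weight. The terms in $Z_j$ contribute $O(t_j/\sqrt k)\cdot O(t_j^{-1/2})$. Suppose a term $w$ or $w'$ moves a class count between $i-1$ and $i$. Since it is the most frequent type of its class, it contributes at most

$$\sqrt{p/i}\le2\sqrt p\,\big(\sqrt i-\sqrt{i-1}\big).$$

Each such class moves monotonically, so these contributions telescope. By (4) their sum is $O(\sqrt{t_j/k})$. ∎

### 6.2 The effect of an exchange on a sketch

Fix the seed of a $b$-bit composable sketch. Let $g_h(v)\in\mathcal M$ be the sketch of a single key $h$ with tuple $v$, and let $g_h(A)=\sum_{v\in A}g_h(v)$. The two sides of (3) describe the same multiset of entries. Hence

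$$g_h(A)+g_h(w)=g_h(B)+g_h(w').\tag{5}$$

Let $S_{\mathbf y}$ be the sketch obtained by giving each item of $\mathbf y$ an independent uniform key, and let $P_{\mathbf y}$ be its law. For $\phi:\mathcal M\to[0,1]$, define

$$\phi_{\mathbf y}(M)=\mathsf E\,\phi(M+S_{\mathbf y}).$$

We write $\nu(\phi)$ for the integral of $\phi$ under a measure $\nu$, and $\mathsf E_h$ for the average over a uniform key.

**Lemma 6.2.** Let $Z\subseteq\mathbf V$, let $s\ge1$ be an integer, and let $\mathbf s=s\mathbf 1_Z$. There is a measure $0\le\nu\le P_{\mathbf s}$ of mass $1-O(b/s)$ with the following property. For every $\phi:\mathcal M\to[0,1]$ and every exchange over $Z$ with base $\mathbf a$ and weight $W$,

$$\big|\nu(\phi_{\mathbf a+\mathbf 1_w+\mathbf 1_A})-\nu(\phi_{\mathbf a+\mathbf 1_{w'}+\mathbf 1_B})\big|=O\big(W\sqrt{b/s}\big).$$

The proof moves all terms of the exchange onto one key, where (5) applies. Moving a term $v$ costs the product of two small quantities. The items of $\mathbf s$ supply a factor $\sqrt{b/s}$ through entropy, and the items of $\mathbf a$ supply a factor $(a_v+1)^{-1/2}$ through variance.

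*Proof.* Let $\mathsf H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$ be the Hellinger distance. Applying a map to both measures does not increase it. For probability measures, $\mathsf H^2$ is at most the Kullback–Leibler divergence.

**The entropy bound.** Let $D$ range over the multisets over $Z$ of size at most $R$, including the empty one. Let $P^D=P_{\mathbf s+\mathbf 1_D}$, and let $P^D_h$ be the law of $S_{\mathbf s}+g_h(D)$. We claim that

$$\mathsf E_h\,\mathsf H(P^D_h,P^D)^2\le R^2b/s.\tag{6}$$

Take $z\in Z$ and $\mathbf y\ge\mathbf s$. The sketch $S_{\mathbf y+\mathbf 1_z}$ has entropy at most $b$, and it depends symmetrically on more than $s$ independent keys of type $z$. Its mutual information with any one of them is therefore at most $b/s$. This mutual information is the average over $h$ of the divergence of the law of $S_{\mathbf y}+g_h(z)$ from $P_{\mathbf y+\mathbf 1_z}$.

Now pass from $P^D_h$ to $P^D$ by giving the terms of $D$ independent keys, one at a time. The terms still on $h$ only add a fixed monoid element. So each step has mean squared Hellinger distance at most $b/s$, and the triangle inequality gives (6).

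**The measure $\nu$.** Call $M\in\mathcal M$ *good for $h$* if, for every $D$,

$$P^D_h\big(M+g_h(D)\big)\le4P^D\big(M+g_h(D)\big).$$

Let $\nu_h$ be the restriction of $P_{\mathbf s}$ to the good elements, let $\beta_h$ be the mass removed, and set $\nu=\mathsf E_h\nu_h$. If $a>4a'\ge0$, then $a\le4(\sqrt a-\sqrt{a'})^2$. Thus $\beta_h\le4\sum_D\mathsf H(P^D_h,P^D)^2$, and (6) gives $\mathsf E_h\beta_h=O(b/s)$.

Let $\nu^D_h$ be the image of $\nu_h$ under addition of $g_h(D)$. Then $\nu^D_h\le P^D_h$, and their masses differ by $\beta_h$, so $\mathsf H(\nu^D_h,P^D_h)^2\le\beta_h$. Goodness gives $\nu^D_h\le4P^D$. Summing over the support of $P^D$,

$$\mathsf E_h\sum_M\frac{\big(\nu^D_h(M)-P^D(M)\big)^2}{P^D(M)}\le9\,\mathsf E_h\mathsf H(\nu^D_h,P^D)^2=O(b/s).\tag{7}$$

**The variance bound.** For a type $v$ and a histogram $\mathbf y$, put

$$\Delta_h(M)=\phi_{\mathbf y}\big(M+g_h(v)\big)-\phi_{\mathbf y+\mathbf 1_v}(M).$$

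For every $M$,

$$\mathsf E_h\Delta_h(M)=0,\qquad\mathsf E_h\Delta_h(M)^2\le\frac1{y_v+1}.\tag{8}$$

Indeed, $\Delta_h(M)$ is the centered conditional expectation of $\phi(M+S_{\mathbf y+\mathbf 1_v})$ given one of its $y_v+1$ keys of type $v$. These $y_v+1$ projections are mutually orthogonal and have equal norms. Their squared norms sum to at most the variance, which is at most $1$.

**Moving the terms.** List the terms of $A$ as $z_1,\dots,z_{m-1}$, and put $z_m=w$ last. For $0\le i\le m$, let $D_i=\{z_1,\dots,z_i\}$ as a multiset, and define

$$\phi^i=\phi_{\mathbf a+\mathbf 1_{z_{i+1}}+\dots+\mathbf 1_{z_m}},\qquad\Phi_i=\mathsf E_h\sum_M\nu_h(M)\,\phi^i\big(M+g_h(D_i)\big).$$

Fix $i\ge1$ and let $\Delta_h(M)=\phi^i(M+g_h(z_i))-\phi^{i-1}(M)$. This vanishes if $z_i=0$, and otherwise satisfies (8) with $\mathbf y\ge\mathbf a$. Because $w$ comes last, $D=D_{i-1}$ is a multiset over $Z$ of size at most $R$. Since $P^D$ does not depend on $h$ and $\mathsf E_h\Delta_h=0$,

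$$\Phi_i-\Phi_{i-1}=\mathsf E_h\sum_M\big(\nu^D_h(M)-P^D(M)\big)\Delta_h(M).$$

For $z_i\ne0$, Cauchy–Schwarz with (7) and (8) gives

$$|\Phi_i-\Phi_{i-1}|=O\Big(\sqrt{b/s}\,(a_{z_i}+1)^{-1/2}\Big).$$

So $\Phi_0=\nu(\phi_{\mathbf a+\mathbf 1_w+\mathbf 1_A})$ is within $O(W\sqrt{b/s})$ of

$$\Phi_m=\mathsf E_h\sum_M\nu_h(M)\,\phi_{\mathbf a}\big(M+g_h(A)+g_h(w)\big).$$

By (5), the same argument for $B$ and $w'$ ends at the same quantity. ∎

### 6.3 Combining the stages

Let $k=Cb$, let $\mathbf x'$ be $k$-close to $\mathbf x$, and fix the seed and $\phi$. Consider a nonempty stage $j$ of Lemma 6.1. Apply Lemma 6.2 with $Z=Z_j$ and $s=\lfloor t_j/4\rfloor$. Note that $s=\Omega(t_j)$ and $t_j\ge k/p$.

Every histogram $\mathbf y$ in the stage satisfies $\mathbf y\ge\mathbf s$, and

$$\mathsf E\phi(S_{\mathbf y})=P_{\mathbf s}(\phi_{\mathbf y-\mathbf s})=\nu(\phi_{\mathbf y-\mathbf s})+O(b/s).\tag{9}$$

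By property 3, subtracting $\mathbf s$ from a base multiplies the weight by at most $\sqrt2$. We use (9) only at the two ends of the stage, and Lemma 6.2, with the same $\nu$, for each exchange in between. The stage changes $\mathsf E\phi(S_{\mathbf y})$ by

$$O(b/s)+O\big(\sqrt{b/s}\,\sqrt{t_j/k}\big)=O\big(\sqrt{b/k}\big).$$

For large $C$, summing over the stages gives

$$|\mathsf E\phi(S_{\mathbf x})-\mathsf E\phi(S_{\mathbf x'})|\le0.1.\tag{10}$$

Suppose the sketch answers $Q$ and $Q(\mathbf x)\cap Q(\mathbf x')=\emptyset$. For each seed, let $\phi$ indicate that the estimate lies in $Q(\mathbf x)$. The random keys are distinct, and so form a data set, except with probability at most $n^2/(2N)\le0.005$. Averaged over the seed, the first expectation in (10) is at least $2/3-0.005$ and the second is at most $1/3+0.005$. This contradicts (10), so $k^*(Q)\le Cb$. ∎

## 7 Sum aggregates

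Let $F(\mathbf x)=\sum_vx_vf(v)$, and set $f(0)=0$. We keep the assumptions of Theorem 4.1.

**Corollary 7.1.** Let $f\ge0$ and $Z=\{v\in\mathbf V:f(v)=0\}$. Exactly one of the following holds.

- Some type $w$ has $w\equiv_Z0$ and $f(w)>0$. Then testing whether $F=0$ has $k^*=\Omega(n)$.
- There is no such type, but $f$ is not constant on some $Z$-class. Then approximating $F$ within a certain constant factor has $k^*=O(1)$, while some fixed relative error has $k^*=\Omega(n)$.
- There is no such type, and $f$ is constant on each $Z$-class. Then relative error $\epsilon\in(0,1)$ has $k^*=O(\epsilon^{-2})$.

*Proof.* If $\mathbf x'$ is $k$-close to $\mathbf x$, then (1) gives $|x'_c-x_c|\le3m_Z(\mathbf x)/\sqrt k$ for each $Z$-class. In the last two cases $F=\Theta(m_Z)$. In the last case it follows that $|F(\mathbf x')-F(\mathbf x)|=O(F(\mathbf x)/\sqrt k)$, which proves that upper bound. Applying it to the indicator of $f>0$ proves the upper bound in the middle case.

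For the lower bounds, take $w\equiv_Zw'$ with $f(w)\ne f(w')$, where $w'=0$ in the first case. Complete them to an exchange, and set

$$\mathbf x=t\mathbf 1_Z+\mathbf 1_w+\mathbf 1_A,\qquad\mathbf x'=t\mathbf 1_Z+\mathbf 1_{w'}+\mathbf 1_B,\qquad t=\lfloor n/(2p)\rfloor.$$

For large $n$ both have at most $n$ items. Their aggregates are $f(w)$ and $f(w')$.

Consider any $Y\subseteq\mathbf V$. If $L(Z)\subseteq L(Y)$, the two histograms agree on all $Y$-classes. Otherwise $m_Y(\mathbf x)\ge t$, while $(\sqrt{x'_c}-\sqrt{x_c})^2\le|x'_c-x_c|\le R+1$. Thus $\mathbf x'$ is $\lfloor t/(R+1)\rfloor$-close to $\mathbf x$. ∎

The three cases are those of $f_3,f_2,f_1$ in the introduction.

Call $f$ *additive* if $f(v)$ is a linear function of $e(v)$. In that case the marginals determine $F$ exactly. For any $f$, an ordinary coordinated sample of $O(\epsilon^{-2})$ items gives additive error $\epsilon n$. Unless $f$ is additive, a composable sketch needs that many bits, up to a constant factor.

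**Corollary 7.2.** If $f$ is not additive, there is an $\epsilon_0>0$ such that additive error $\epsilon n$ has $k^*=\Omega(\epsilon^{-2})$ for all $n^{-1/2}\le\epsilon\le\epsilon_0$.

*Proof.* There is an integer vector $\lambda$ with $\sum_v\lambda_ve(v)=0$ and $\sum_v\lambda_vf(v)\ne0$. Let $\mathbf x=t\mathbf 1_{\mathbf V}$ with $t=\lfloor n/(2p)\rfloor$. Let $\mathbf x'=\mathbf x+\delta\lambda$, where the integer $\delta=O(\epsilon n)$ makes the two aggregates differ by more than $2\epsilon n$. For small $\epsilon_0$, this is a histogram with at most $n$ items.

Every $Y$-class $c$ has $m_Y(\mathbf x)\ge x_c\ge t$ and $(\sqrt{x'_c}-\sqrt{x_c})^2=O(\delta^2/t)$. So (1) holds for some $k\le t$ with $k=\Omega(\epsilon^{-2})$. ∎

## Conclusion

Over a fixed finite domain, one coordinated summary serves every histogram query as well as any composable sketch does, up to logarithmic factors in size.

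We leave two questions open. The first is to find the right analogue for domains that grow with $n$. The second concerns summaries computed from a whole instance at once, with no merging requirement. Appendix B shows that these can use noncommutative groups to do more. The commuting embeddings studied by Braverman and Minzer [5] may play the role there that lattices play here.

## Appendix A: Distributed summaries

We prove Theorem 4.1(3) with $K=(R+1)(r+1)$. Identity (5) is no longer available, so this argument uses only legal data sets.

A *placement* of an item names one of the $K+1$ servers in each instance. A *placed histogram* counts items by type and placement. It determines a *view*: the joint law of the seed and all messages when the items receive uniformly random distinct keys.

### A cube for each exchange

Fix an exchange over $Z$. We label the vertices $(x,y)\in\{0,1\}\times\{0,1\}^K$ with tuples. For each instance $i$ we also choose a perfect matching of this cube, in which matched vertices have the same $i$th value. We call $y$ the *column* of the vertex, and $x$ its coordinate $0$.

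Pad the two sides of the exchange with zero tuples to obtain lists $z_0=w,z_1,\dots,z_R$ and $z'_0=w',z'_1,\dots,z'_R$. By (3), for each $i$ there is a permutation $\pi_i$ such that $z_j$ and $z'_{\pi_i(j)}$ have the same $i$th value.

Name the $K$ unit vectors $\alpha_j$ and $\beta_{ij}$, for $0\le j\le R$ and $1\le i\le r$. Label $(1,\alpha_j)$ by $z_j$ and $(0,\alpha_j)$ by $z'_j$. Whenever $l=\pi_i(j)\ne j$, take the path of columns

$$\alpha_j,\quad\alpha_j+\beta_{ij},\quad\beta_{ij},\quad\beta_{ij}+\alpha_l,\quad\alpha_l .$$

Label both vertices of each of its three inner columns by $z_j$ if $j\ne0$, and by $z'_l$ otherwise. Put the four edges of the path in the $i$th matching, in the layers $x=1,0,1,0$ respectively. Different paths have different inner columns.

Label all other vertices by $0$. For each $i$, the vertices not yet matched form whole columns, and the two labels of such a column agree in instance $i$. Match them in direction $0$.

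Give the $i$th entry of a vertex to *player* $d\in\{0,\dots,K\}$, where $d$ is the direction of its edge in the $i$th matching. Finally, translate the columns so that $\alpha_0$ becomes the all-ones column $\bar1$. For $x\in\{0,1\}$, let $E_x$ be the set of vertices with the same parity as $(x,\bar1)$. The construction has three properties.

- **(a)** The entries that player $d$ receives from a vertex do not depend on coordinate $d$ of that vertex.
- **(b)** The vertices $(1,\bar1)$ and $(0,\bar1)$ are labeled $w$ and $w'$. All other labels lie in $Z\cup\{0\}$.
- **(c)** Replacing the labels of $E_1$ by those of $E_0$ performs the exchange once. This holds because the columns carrying $z_j,z'_j$ all have the same parity, and every other column has two equal labels.

Each player runs one server of each instance. We may match players to servers separately in each instance, so the vertex labeled $w$ can be given any prescribed placement.

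### A batch of identical exchanges

**Lemma A.1.** Let $m,\delta\ge1$ be integers. Suppose a placed histogram has at least $(2m)^K\delta$ items of each type in $Z$ in each placement. If $w\neq0$, suppose it also has $\delta$ items of type $w$ with a common placement. Suppose at least $(2m)^K\delta$ keys are unused.

Then replacing $\delta$ copies of the placed labels of $E_1$ by those of $E_0$ changes the view by $O(\sqrt{b/m})$ in total variation.

*Proof.* Take independent uniform bits $X_\xi$ for $\xi\in[m]^K$, and an independent uniform address $\eta\in[m]^K$. For each $\xi$ and each $S\subseteq[K]$, create $\delta$ items at the vertex $(x,y)$ given by

$$x=X_\xi+K-|S|\bmod2,\qquad y_d=1\iff d\in S\text{ and }\xi_d=\eta_d .$$

If $\xi_d\ne\eta_d$ for some $d$, the sets $S$ and $S\triangle\{d\}$ give the two vertices of one column other than $\bar1$. Hence the indices $\xi\ne\eta$ together contribute a placed histogram over $Z$ that depends on neither $X$ nor $\eta$. The index $\xi=\eta$ contributes $\delta$ copies of $E_{X_\eta}$.

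By the hypotheses, we can add a fixed collection of items so that $X_\eta=1$ yields the given placed histogram. Then $X_\eta=0$ yields the new one. Assign keys to all items, including those labeled $0$, by a public random injection. Let $Y$ consist of the seed and the messages. The two views are the laws of $Y$ given $X_\eta=1$ and given $X_\eta=0$.

By (a), the messages of player $d\ge1$ do not depend on $\eta_d$, and those of player $0$ do not depend on $X$. Let $T$ list the messages of every player $d\ge1$ for all values of the other $K-1$ address coordinates. The table $T$ has $Krb\,m^{K-1}$ bits and does not depend on $\eta$. Together with $\eta$ and the public randomness $\Pi$, it determines $Y$. The bits $X_\xi$ are independent, so

$$I(X_\eta;Y)\le m^{-K}\sum_\xi I(X_\xi;T\mid\Pi)\le Krb/m .$$

Pinsker's inequality completes the proof. ∎

### Proof of Theorem 4.1(3)

Let $k=Cb^{2K}$, and let $\mathbf x'$ be $k$-close to $\mathbf x$. Start from $\mathbf x$ with each type spread as evenly as possible over the $(K+1)^r$ placements. Then follow the stages of Lemma 6.1.

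By property 4, we can assign every removal of a type $w\notin Z_j$ in stage $j$ to a distinct item present at the start of the stage. Group the exchanges of the stage into batches with the same exchange and the same placement of $w$. There are $O(1)$ batches, each of size $\delta=O(t_j/\sqrt k)$. Perform them as in Lemma A.1. By (c), the stage ends at the required histogram.

Choose $m=\Theta(b)$ so that the bounds of Lemma A.1 sum to at most $0.1$ over all batches of all stages. It remains to check the hypotheses of that lemma for large $C$.

Each exchange alters $O(1)$ placed items, and only $O(t_j/\sqrt k)$ exchanges occur up to the end of stage $j$. So every type in $Z_j$ keeps $\Omega(t_j)$ items in every placement. This exceeds $(2m)^K\delta=O(t_j/\sqrt C)$.

The marginals are preserved, so there are never more than $rn$ items. In a nonempty stage $n\ge t_j\ge k/p\ge r+1$. Thus at least $n\ge t_j$ keys are unused.

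We obtain placed versions of $\mathbf x$ and $\mathbf x'$ whose views are within total variation $0.1$. A summary that answers $Q$ on both must have $Q(\mathbf x)\cap Q(\mathbf x')\ne\emptyset$. ∎

## Appendix B: One server per instance is not enough

This example adapts the "123 game" of [2] and the Pauli-group embedding of [4]. Let $r=6$, and let $\mathbf V$ consist of

$$111111,\quad222222,\quad333333,\quad123123,\quad231312,\quad312231 .$$

The vectors $e(v)$ of the first three types have the same sum as those of the last three. So $333333$ is congruent to $0$ modulo the other five types. By Corollary 7.1, deciding whether it occurs has $k^*=\Omega(n)$.

Map the values $1,2,3$ to the three Pauli matrices, and let $U_1,\dots,U_6$ be the tensor products that correspond to the six types. Any two types differ in an even number of positions, so the $U_j$ are commuting involutions. Multiplying position by position gives

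$$U_1U_2U_3=-I,\qquad U_4U_5U_6=I.$$

The group $G$ generated by $U_1,U_2,U_4,U_5$ does not contain $-I$. Indeed, an element of $\{I,U_1,U_2,-U_3\}$ is proportional to an element of $\{I,U_4,U_5,U_6\}$ only if both are $I$. Thus $U_3\in-G$, the other five matrices lie in $G$, and $G\cap-G=\emptyset$.

Sample each key with probability $1/2$, using shared seeds. Each instance multiplies the Pauli matrices of its sampled entries in key order, and sends the product in four bits. The tensor product of the six messages is the product of the $U_j$ of the sampled items. It lies in $-G$ exactly when the sample has an odd number of items of type $333333$.

Two independent repetitions therefore decide whether this type occurs, with success probability at least $3/4$ and eight bits per instance.
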